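# A Short Proof of Nearly Optimal Confidence Bounds for Convex Compositional Problems with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Man and Yang announced that a convex compositional objective $f(\mathbb E_\xi g(\cdot;\xi))+r(\cdot)$ with $\mu$-quadratic growth can be minimized to accuracy $\epsilon$ from $O(\log^2(1/\delta)/(\mu\epsilon))$ samples, assuming only **bounded second moments**. We show that the statement is false for their algorithm. We then change the gradient estimator and give a short, self-contained proof of the guarantee under the same assumptions. The sample complexity is $O(\log(1/\delta)/(\mu\epsilon))$ plus a term that grows logarithmically in $1/\epsilon$. The extra term matters only at coarse accuracy, where it costs at most a squared logarithm of the condition number.

## 1 Introduction

The subject of this paper is the stochastic compositional problem

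$$\min_{w\in\mathbb R^d}F(w):=f(g(w))+r(w),\qquad g(w)=\mathbb E_\xi[g(w;\xi)]\in\mathbb R^p. \tag{1}$$

Here $f\circ g$ and $r$ are convex, $F$ is $\mu$-optimal strongly convex, and the sampled values and Jacobians of $g$ may be heavy-tailed. The outer function $f$ need not be convex. We write $F_*=\min F$.

The main result of Yan, Man and Yang [1, Theorem 3] concerns a restarted method called RROSC. It states that, from an initial gap $\epsilon_0$, the method reaches gap $\epsilon$ in $K=\lceil\log_2(\epsilon_0/\epsilon)\rceil$ stages with probability $1-6K\delta$, using $O(\log^2(1/\delta)/(\mu\epsilon))$ samples. The argument relies on two reference truncations, twelve moment estimates and four applications of Bernstein's inequality. Our contributions are as follows.

- First, we give a one-dimensional problem on which RROSC fails with probability one (Theorem 1). The theorem therefore cannot be proved for the algorithm as specified.

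- Second, we prove the guarantee for a repaired single-trial method, with probability $1-3K\delta$ and with $\log(1/\delta)$ in place of $\log^2(1/\delta)$ (Theorem 2). The proof uses one truncation and one elementary exponential inequality. It needs no smoothness estimate for $f\circ g$, and every lemma is proved here.

Our bound falls short of the announced one in one range of parameters. Let $\kappa$ be the condition number. If $\epsilon$ exceeds a threshold of order $\mu/\log^4\kappa$, and also $\log(1/\delta)<\log^2\kappa$, then our bound can be larger by a factor of order $\log^2\kappa/\log(1/\delta)$. Outside this range it is at least as strong.

## 2 Related Work

**Stochastic Compositional Problems.** Zhang and Xiao [2] report a complexity of $O(\log(1/\epsilon)/(\mu\epsilon))$ for (1). Jiang et al. [3] obtain $O(1/(\mu\epsilon))$ for $\epsilon\le\mu$ under the Polyak–Łojasiewicz condition. Both results hold in expectation and require smoothness of the sampled maps, at least in mean square. Chayti and Fakhouri [4] allow heavy tails and prove rates in expectation for convex outer functions. We know of no earlier valid proof of the guarantee announced in [1].

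**Bias Reduction.** Our estimator is a randomized multilevel Monte Carlo estimator in the sense of Blanchet and Glynn [5], with finitely many levels as in Asi et al. [6] and Hu, Chen and He [7]. The closest work on compositions is by Blanchet et al. [8], who combine multilevel gradients with a reference point under higher-order smoothness and boundedness assumptions. Estimating the inner map relative to a reference point appears in Lian, Wang and Liu [9]. Estimating an increment by a derivative at a random point of a segment appears in Hassani et al. [10].

**Robust Stochastic Methods.** Truncated gradients and restarts on shrinking balls were used by Nazin et al. [11], and we keep the restart schedule of [1]. Our Lemma 4 is a version, with bias and a proximal term, of the known bounds for clipped subgradient methods [12]. The robust mean estimator comes from Nemirovsky and Yudin [13] and Hsu and Sabato [14]. None of these tools is new. What we add is the counterexample and a combination of the tools that yields a short proof.

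## 3 Preliminaries

Vectors carry the Euclidean norm. Matrices may carry either the spectral or the Frobenius norm. Let $\mathcal B(x,D)$ be the closed ball of radius $D$ about $x$, and let $\phi=f\circ g$. One *sample* is an evaluation of $g(w;\xi)$ or $\nabla g(w;\xi)$ at one point with a fresh $\xi$. We fix $\delta\in(0,1/3)$ and put $\ell=\log(1/\delta)>1$.

**Assumption 1.** There are positive constants $C_f,L_f,C_g,\sigma_0,\mu$ such that:

- (i) $f$ is $C_f$-Lipschitz and $\nabla f$ is $L_f$-Lipschitz.
- (ii) $g$ is continuously differentiable.
- (iii) $\phi$ is convex, and $r$ is proper, convex and lower semicontinuous. The function $F$ attains its minimum, and $F(w)-F_*\ge\frac\mu2\operatorname{dist}(w,\arg\min F)^2$ for all $w$.
- (iv) For all $w$, the sampled value and Jacobian are unbiased, and
$$\mathbb E\|\nabla g(w;\xi)\|^2\le C_g^2,\qquad \mathbb E\|g(w;\xi)-g(w)\|^2\le\sigma_0^2.$$

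**Remark.** These conditions all hold in the setting of [1], whose further constants $L_g$ and $\sigma_1$ we do not need. Jensen's inequality gives $\|\nabla g\|\le C_g$, so $\phi$ is $C_fC_g$-Lipschitz. We write

$$M=C_gL_f,\qquad \sigma=C_fC_g+M\sigma_0,\qquad \kappa=C_g^2L_f/\mu.$$

Our only concentration tool is the following standard Freedman-type bound [15]. Throughout, $\mathbb E_t$ denotes expectation given everything before step $t$.

**Lemma 1.** *Let $(Y_t)$ be a finite adapted sequence with $|Y_t|\le R$ for a constant $R>0$. With probability at least $1-\delta$,*

$$\sum_tY_t\le\sum_t\Big(\mathbb E_tY_t+\frac{\mathbb E_tY_t^2}{R}\Big)+R\ell.$$

We also need one accurate estimate of $g$ per stage.

> **Algorithm 1: RME$(x,\rho)$**
>
> 1. Form $n=\lfloor4\ell\rfloor+1$ independent averages, each of $\lceil72\sigma_0^2/\rho^2\rceil$ samples $g(x;\xi)$.
> 2. About each average, take the smallest closed ball containing more than $n/2$ of the averages.
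> 3. Return the center of the smallest of these balls.

**Lemma 2.** *With probability at least $1-\delta$, the output of Algorithm 1 is within $\rho$ of $g(x)$.*

Both lemmas are proved in Appendix A.

## 4 A Counterexample: Truncation Does Not Remove the Bias

We first recall RROSC [1, Algorithms 4 and 5]. A stage that starts at $x$ performs the updates

$$u_{t+1}=\arg\min_{u\in\mathcal B(x,D)}\ \langle\hat v_t,u\rangle+r(u)+\frac{\|u-u_t\|^2}{2\eta},\qquad u_0=x, \tag{2}$$

and passes the average iterate to the next stage. Its direction is $\hat v_t=\hat z^\top\nabla f(\hat y)$. Depending on a truncation test, $\hat y$ is either an average of $m$ values $g(u_t;\xi)$ or a reference value. The reference value is a selected average of $c$ values $g(x;\xi)$. The matrix $\hat z$ is formed in the same way from Jacobians. In [1, Theorem 3] and its proof, $m$ is a constant and $c$ is any positive integer.

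**Theorem 1.** *There is an instance satisfying all assumptions of [1] with the following property. For all $m,c\ge1$ there is $\gamma>0$ such that every run of RROSC satisfies $F(w_K)-F_*\ge\gamma^2/2$. This holds for every $K$ and $\delta$, and for all step sizes, stage lengths, radii and truncation levels.*

*Proof.* Let $\xi$ be Bernoulli with the irrational mean $\theta=1/\sqrt2$. Take $d=1$, $w_0=-1$ and

$$g(w;\xi)=(w,\xi),\qquad f(a,b)=\sin(a)\sin^2(b-\theta),\qquad r(w)=\begin{cases}w^2/2,&|w|\le1,\\+\infty,&|w|>1.\end{cases}$$

The first two derivatives of $f$ are bounded, $g$ is affine, and the noise is bounded. Moreover $\phi\equiv0$, so $F=r$. Thus the assumptions hold with $\mu=1$, and the minimizer is $0$.

In every step $\hat z=(1,0)^\top$ and $\hat y=(a,b)$, where $|a|\le1$ and $b$ lies in the finite set $Q$ of fractions in $[0,1]$ with denominator $m$ or $c$. Hence

$$\hat v_t=\cos(a)\sin^2(b-\theta)\ \ge\ \gamma:=\tfrac12\min_{b'\in Q}\sin^2(b'-\theta)>0.$$

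Update (2) projects $(u_t-\eta\hat v_t)/(1+\eta)$ onto an interval containing $u_t$, so $u_{t+1}$ lies between these two numbers. If $u_t\le-\gamma$, both numbers are at most $-\gamma$. Since $w_0\le-\gamma$, all iterates and all their averages are at most $-\gamma$. ∎

**Remark.** Taking $\epsilon<\gamma^2/2$ and $\delta<1/(6K)$ contradicts [1, Theorem 3]. The faulty step is the estimate $B_1=O(\sqrt T)$ in [1, Lemma 4], whose proof is omitted there by analogy with another term. A nearly unbiased $\hat y$ need not give a nearly unbiased $\nabla f(\hat y)$. In the example, $B_1=-\sum_{t<T}\hat v_tu_t\ge\gamma^2T$.

## 5 Nearly Optimal High Probability Convergence by Multilevel Sampling

On a ball of radius $D$, halving the gap requires a gradient bias of order $\mu D$. A large batch achieves this, but it is too expensive to draw at every step. We therefore draw large batches rarely and reweight them.

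Consider a stage that starts at $x$ with a bound $\Delta$ on the gap. Set

$$D=\sqrt{2\Delta/\mu},\qquad \alpha=\mu D/60,\qquad s=\min\{\sigma_0,\,C_gD\}. \tag{3}$$

Let $J$ be the least nonnegative integer with $2^J\ge(Ms/\alpha)^2$, and set

$$G=C_fC_g+JMs,\qquad T=\lceil\ell G^2/\alpha^2\rceil,\qquad \eta=\alpha D/G^2. \tag{4}$$

Let $\tilde y$ be an estimate of $g(x)$. An *inner sample* at $u\in\mathcal B(x,D)$ is

$$h=\begin{cases}g(u;\xi),&\text{if }\sigma_0\le C_gD,\\ \tilde y+\nabla g\big(x+\tau(u-x);\xi\big)(u-x),&\text{otherwise,}\end{cases}$$

where $\tau$ is uniform on $[0,1]$ and independent of $\xi$. The second option makes the noise shrink with the ball.

Let $y_i$ be the average of the first $2^i$ terms of a sequence of independent inner samples. Independently, draw a level $j$ with $\Pr(j=i)=2^{-i}/J$ for $1\le i\le J$, and with $j=0$ otherwise. Using one more independent sample $\xi'$, define

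$$v=\nabla g(u;\xi')^\top\big(\nabla f(y_0)+q\big),\qquad q=\begin{cases}J2^j\big(\nabla f(y_j)-\nabla f(y_{j-1})\big),&j\ge1,\\0,&j=0.\end{cases} \tag{5}$$

Computing $v$ takes $2^j+1$ samples.

> **Algorithm 2: Restarted multilevel method$(w_0,\epsilon_0,K)$**
>
> 1. For $k=1,\dots,K$, set $w_k=\text{Stage}(w_{k-1},\epsilon_{k-1})$, where $\epsilon_k=\epsilon_0/2^k$.
> 2. Return $w_K$.

> **Algorithm 3: Stage$(x,\Delta)$**
>
> 1. Set the parameters by (3) and (4). Let $\tilde y=\text{RME}(x,\alpha/M)$ and $u_0=x$.
> 2. For $t=0,\dots,T-1$:
>    - draw $v_t$ at $u_t$ by (5);
>    - set $\hat v_t=v_t$ if $\|v_t\|\le D/\eta$, and $\hat v_t=0$ otherwise;
>    - compute $u_{t+1}$ by (2).
> 3. Return $\bar u=\frac1T\sum_{t=1}^Tu_t$.

**Theorem 2.** *Let Assumption 1 hold, and let $F(w_0)-F_*\le\epsilon_0$. For $\epsilon\in(0,\epsilon_0)$, put $K=\lceil\log_2(\epsilon_0/\epsilon)\rceil$ and $N=\sigma^2/(\mu\epsilon)$. With probability at least $1-3K\delta$, Algorithm 2 returns a point with $F(w_K)-F_*\le\epsilon$ and draws at most*

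$$C\log(1/\delta)\Big[N+K+\kappa^2\log^2(2+\kappa)\,\log\big(1+N/\kappa^2\big)\Big] \tag{6}$$

*samples, where $C$ is an absolute constant.*

**Remark.** The last two terms of (6) grow only logarithmically in $1/\epsilon$. The leading term is $O(\log(1/\delta)/(\mu\epsilon))$, with a constant independent of $\mu$, $d$ and $p$. The term $K$ comes from rounding, and RROSC also pays it through its reference samples.

Since $\log(1+z)\le\min\{\sqrt z,z\}$, the third term in the bracket is

- at most $N$ whenever $\epsilon\le\sigma^2\mu\big/\big(C_g^4L_f^2\log^4(2+\kappa)\big)$;
- at most $N\log^2(2+\kappa)$ for every $\epsilon$.

This gives the comparison with [1] stated in the introduction. Stopping the method when it would exceed the budget (6) makes the sample bound deterministic and preserves the guarantee.

### 5.1 Analysis

The proof has two parts. Lemma 3 describes the estimator and involves no optimization. Lemma 4 analyzes update (2) and does not use the compositional structure. Both are proved in Appendix B.

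**Lemma 3.** *Fix $u\in\mathcal B(x,D)$ and $\tilde y$ with $\|\tilde y-g(x)\|\le\alpha/M$. Then the estimator (5) satisfies*

$$\|\mathbb Ev-\nabla\phi(u)\|\le2\alpha,\qquad \mathbb E\|v\|^2\le G^2,\qquad \mathbb E\,2^j\le2.$$

**Lemma 4.** *Suppose that $\mathcal B(x,D)$ contains a minimizer $w_*$ of $F$ and that $\phi$ is $G$-Lipschitz. Suppose also that $\|\mathbb E_tv_t-\nabla\phi(u_t)\|\le2\alpha$ and $\mathbb E_t\|v_t\|^2\le G^2$ for all $t$. Then, with probability at least $1-\delta$,*

$$F(\bar u)-F_*\le\frac{4D^2\ell}{\eta T}+7\eta G^2+4\alpha D.$$

*Proof of Theorem 2.* Condition on the history before a stage, and suppose that $F(x)-F_*\le\Delta$.

**Accuracy.** By Assumption 1(iii), $\mathcal B(x,D)$ contains a minimizer. By Lemma 2, $\|\tilde y-g(x)\|\le\alpha/M$ except with probability $\delta$. Given such a $\tilde y$, Lemmas 3 and 4 and the choices (4) show that, except with probability $\delta$,

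$$F(\bar u)-F_*\le(4+7+4)\,\alpha D=\mu D^2/4=\Delta/2.$$

**Cost.** If $J=0$, the loop draws $2T$ samples. If $J\ge1$, minimality of $J$ gives $2^J\le2(Ms/\alpha)^2\le2T/\ell$. Apply Lemma 1 to $Y_t=2^{j_t}$ with $R=2^J$, where $j_t$ is the level drawn at step $t$. Since $Y_t^2/R\le Y_t$, we have, except with probability $\delta$,

$$\sum_t2^{j_t}\le4T+2^J\ell\le6T.$$

The loop then draws at most $7T$ samples. Now $Ms/\alpha\le\min\{\sigma/\alpha,60\kappa\}$, and in particular $J=O(\log(2+\kappa))$. Including the call to RME, the cost of the stage is at most an absolute constant times

$$\ell\Big[1+\frac{\sigma^2}{\alpha^2}+\log^2(2+\kappa)\min\Big\{\frac{\sigma^2}{\alpha^2},\kappa^2\Big\}\Big]. \tag{7}$$

**Summing over stages.** By induction and a union bound, with probability at least $1-3K\delta$ every stage $k$ satisfies $F(w_k)-F_*\le\epsilon_k$ and obeys (7). We have $\epsilon_K\le\epsilon<\epsilon_{K-1}$, so in stage $k$

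$$\frac{\sigma^2}{\alpha^2}=\frac{1800\,\sigma^2}{\mu\epsilon_{k-1}}\le1800\cdot2^{k-K}N.$$

Finally, $\sum_{i\ge0}\min\{2^{-i}z,1\}=O(\log(1+z))$ for $z>0$. Summing (7) over $k$ with $z=N/\kappa^2$ gives (6). ∎

## 6 Conclusion

Truncation controls heavy tails, but it leaves the bias caused by a nonlinear outer function. Once multilevel sampling has reduced that bias, a basic subgradient argument gives a confidence bound with leading term $O(\log(1/\delta)/(\mu\epsilon))$. We do not know whether the factor $\log^2\kappa$ at coarse accuracy is necessary.

## Appendix A. Proofs in Section 3

### A.1 Proof of Lemma 1

For $|z|\le1$ we have $e^z\le1+z+z^2$. Hence

$$\mathbb E_te^{Y_t/R}\le\exp\big(\mathbb E_tY_t/R+\mathbb E_tY_t^2/R^2\big).$$

By successive conditioning, $\exp\big(\frac1R\sum_t(Y_t-\mathbb E_tY_t-\mathbb E_tY_t^2/R)\big)$ has expectation at most $1$. By Markov's inequality it exceeds $e^\ell$ with probability at most $\delta$. ∎

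### A.2 Proof of Lemma 2

Call an average *good* if it is within $\rho/3$ of $g(x)$, and *bad* otherwise. By Chebyshev's inequality, each average is bad with probability at most $1/8$. Apply Lemma 1 to the indicators of the bad averages, with $R=1$. With probability at least $1-\delta$, at most $n/4+\ell<n/2$ averages are bad.

In that case the ball about any good average has radius at most $2\rho/3$, and so does the selected ball. The selected ball contains more than $n/2$ averages, so it contains a good one. Its center is therefore within $2\rho/3+\rho/3$ of $g(x)$. ∎

## Appendix B. Proofs in Section 5

### B.1 Proof of Lemma 3

If $\sigma_0\le C_gD$, an inner sample has mean $g(u)$ and variance at most $\sigma_0^2$. Otherwise, integrating over $\tau$ shows that its mean is $\tilde y+g(u)-g(x)$, and its variance is at most $\mathbb E\|h-\tilde y\|^2\le C_g^2D^2$. In both cases,

$$\|\mathbb Eh-g(u)\|\le\alpha/M,\qquad \mathbb E\|h-\mathbb Eh\|^2\le s^2.$$

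**Bias.** The weights in $q$ cancel the level probabilities, so $\mathbb Eq$ telescopes to $\mathbb E\nabla f(y_J)-\mathbb E\nabla f(y_0)$. By independence of $\xi'$, we get $\mathbb Ev=\nabla g(u)^\top\mathbb E\nabla f(y_J)$. Therefore

$$\|\mathbb Ev-\nabla\phi(u)\|\le M\,\mathbb E\|y_J-g(u)\|\le\alpha+Ms2^{-J/2}\le2\alpha.$$

**Second moment.** The vector $y_i-y_{i-1}$ is half the difference of two independent averages of $2^{i-1}$ inner samples. Thus $\mathbb E\|y_i-y_{i-1}\|^2\le2^{-i}s^2$, and

$$\mathbb E\|q\|^2\le\sum_{i=1}^JJ2^i\cdot L_f^2\,2^{-i}s^2=(JL_fs)^2.$$

Independence of $\xi'$ and the triangle inequality in $L^2$ give $\mathbb E\|v\|^2\le C_g^2(C_f+JL_fs)^2=G^2$.

**Cost.** We have $\mathbb E\,2^j\le1+\sum_{i=1}^J1/J\le2$. ∎

### B.2 Proof of Lemma 4

Put $e_t=u_t-w_*$ and $a_t=\|u_{t+1}-u_t\|$. Then $\|e_0\|\le D$ and $\|e_t\|\le2D$. The objective in (2) is $1/\eta$-strongly convex. Comparing its values at its minimizer $u_{t+1}$ and at $w_*$ gives

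$$r(u_{t+1})-r(w_*)\le-\langle\hat v_t,e_t\rangle+\|\hat v_t\|a_t+\frac{\|e_t\|^2-\|e_{t+1}\|^2-a_t^2}{2\eta}.$$

Since $\phi$ is convex and $G$-Lipschitz,

$$\phi(u_{t+1})-\phi(w_*)\le Ga_t+\langle\nabla\phi(u_t),e_t\rangle.$$

Add these inequalities and use $(G+\|\hat v_t\|)a_t-a_t^2/(2\eta)\le\eta G^2+\eta\|\hat v_t\|^2$. With $Y_t=\eta\|\hat v_t\|^2-\langle\hat v_t,e_t\rangle$, we obtain

$$F(u_{t+1})-F_*\le\frac{\|e_t\|^2-\|e_{t+1}\|^2}{2\eta}+\eta G^2+\langle\nabla\phi(u_t),e_t\rangle+Y_t. \tag{8}$$

Truncation changes $v_t$ only when $\|v_t\|>D/\eta$, so $\mathbb E_t\|v_t-\hat v_t\|\le\eta G^2/D$. Hence

$$\langle\nabla\phi(u_t),e_t\rangle+\mathbb E_tY_t\le\eta G^2+2D\big(2\alpha+\eta G^2/D\big)=3\eta G^2+4\alpha D.$$

Also $|Y_t|\le3D\|\hat v_t\|\le R:=3D^2/\eta$, which gives $\mathbb E_tY_t^2/R\le3\eta G^2$.

Sum (8) over $t$ and apply Lemma 1. With probability at least $1-\delta$,

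$$\sum_{t=1}^T\big(F(u_t)-F_*\big)\le\frac{D^2}{2\eta}+\frac{3D^2\ell}{\eta}+T\big(7\eta G^2+4\alpha D\big).$$

Divide by $T$, and use $\ell>1$ and the convexity of $F$. ∎
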